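# Optimal Symbol Placement for Bayes Optimal Discreteness-Aware Approximate Message Passing

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how far the measurement ratio of Bayes optimal discreteness-aware approximate message passing (DAMP) can be reduced by choosing the positions of the symbols. We consider real symbols, i.i.d. Gaussian matrices, and noise-free reconstruction in the sense of state evolution. For any given symbol probabilities, we obtain the exact infimum of the required ratio over all placements, and a greedy algorithm that approaches it. For $L$ equiprobable symbols, the infimum equals the threshold of a binary vector with density $1/L$. It is asymptotic to $2\ln L/L$, whereas soft thresholding DAMP needs $1-1/L$ for every placement. The lower bound follows from an extremal inequality: among zero-mean inputs with given variance and peak limit, a two-valued input has the smallest minimum mean-square error at every Gaussian noise level. For equiprobable symbols with dynamic range at most $R$, we show that the best ratio is asymptotic to $2\ln L/\{L(1-R^{-2/L})\}$ as $L\to\infty$, uniformly in $R\ge L-1$.**

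***Index Terms*—discrete-valued vector reconstruction, approximate message passing, constellation design, minimum mean-square error.**

## I. Introduction

Overloaded multiple-input multiple-output detection and multiuser detection both ask for $N$ discrete symbols from $M<N$ linear measurements. A basic figure of merit for a low-complexity detector is the smallest ratio $\Delta=M/N$ at which it succeeds.

Hayakawa and Hayashi [1] combined sum-of-absolute-value optimization [2] with approximate message passing (AMP) [3], [4] to obtain DAMP. They optimized soft thresholding DAMP for arbitrary symbol probabilities. The resulting condition on $\Delta$ does not involve the symbol positions, and it reads $\Delta>1-1/L$ for $L$ equiprobable symbols. They showed that Bayes optimal DAMP does at least as well, but did not obtain a necessary condition for it.

For a given prior, the threshold of Bayes optimal AMP can be expressed through the scalar minimum mean-square error (MMSE) [5], and it has been evaluated for standard constellations [6]. This threshold matters beyond AMP, because Bayes optimal AMP is the best first-order method for any fixed number of iterations [8]. The closest work on symbol positions is [7], which gives an unevenly spaced ternary prior for which AMP succeeds while convex estimation fails. In a related direction, [9] shows that the normalized MMSE of the Cantor distribution oscillates around its information dimension.

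One can also lower the ratio by changing other parts of the system, through unrestricted decoding [10], spatial coupling [5], unequal powers [11], or outer codes [12]. To our knowledge, the best threshold obtainable from the symbol positions alone has not been determined for any $L\ge3$.

In this paper, we determine it for every finite real alphabet size and every choice of probabilities. We prove a sharp lower bound on the MMSE (Theorem 1) and derive the exact optimum from it (Theorem 2). The construction uses a large dynamic range, so we also find the asymptotically exact tradeoff between threshold and dynamic range for equiprobable symbols (Theorem 3). All statements on DAMP concern its state evolution for i.i.d. Gaussian matrices. The limit $N\to\infty$ is taken first, then the number of iterations grows, and any limit in $L$ is taken last.

Section II fixes the model. Section III solves the placement problem, Section IV treats limited dynamic range and noise, and Section V concludes. The longer proofs are in the appendices.

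Throughout, $Z$ is a standard Gaussian variable independent of everything else, and $\delta_x$ is the unit mass at $x$. For $u\ge0$ we use the bounds $\Pr(|Z|\ge u)\le e^{-u^2/2}$ and $\mathrm E[Z^2;Z\ge u]\le(1+u)e^{-u^2/2}$.

## II. Bayes Optimal DAMP

### A. State Evolution

Let $\boldsymbol y=\boldsymbol A\boldsymbol b+\boldsymbol v$. The entries of $\boldsymbol A\in\mathbb R^{M\times N}$ are i.i.d. $\mathcal N(0,1/M)$, and those of $\boldsymbol v$ are i.i.d. $\mathcal N(0,\sigma_v^2)$. The entries of $\boldsymbol b$ are i.i.d. copies of a variable $X$ with known law
$$\mu=\sum_{\ell=1}^Lp_\ell\delta_{r_\ell},\qquad r_1<\dots<r_L,\quad p_\ell>0,\quad L\ge2 .$$

For any compactly supported measure $\nu$ of mass at most one, define
$$\mathcal M_\nu(c)=\min_\eta\int\mathrm E\big[\{\eta(x+cZ)-x\}^2\big]\,\mathrm d\nu(x),\qquad \Delta^{\rm B}(\nu)=\sup_{c>0}\frac{\mathcal M_\nu(c)}{c^2}.\tag{1}$$
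The minimum is attained by the posterior mean, which is the denoiser of Bayes optimal DAMP.

In the large system limit, the input of this denoiser at iteration $t$ is distributed as $X+c_tZ$. The mean-square error $\sigma_t^2$ obeys [1, Sec. V], [4]
$$c_t^2=\sigma_v^2+\sigma_t^2/\Delta,\qquad \sigma_{t+1}^2=\mathcal M_\mu(c_t),\qquad\sigma_1^2=\operatorname{Var}X.\tag{2}$$
As in [1], *perfect reconstruction* means that $\sigma_t^2\to0$ when $\sigma_v=0$. The following criterion is standard [5], [6].

**Proposition 1.** Perfect reconstruction occurs if and only if $\Delta>\Delta^{\rm B}(\mu)$.

*Proof:* Sufficiency follows from $c_{t+1}^2\le c_t^2\Delta^{\rm B}(\mu)/\Delta$. The continuous function $\mathcal M_\mu(c)/c^2$ tends to zero as $c\to\infty$. It also does so as $c\to0$, by the nearest-symbol rule. It therefore has a maximizer $c_*$. If $\Delta\le\Delta^{\rm B}(\mu)$, then $c_1^2\ge\mathcal M_\mu(c_*)/\Delta\ge c_*^2$. Since $\mathcal M_\mu$ is nondecreasing, $c_t\ge c_*$ for all $t$ by induction. ∎

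Three properties follow directly from (1).

- **(P1)** $\Delta^{\rm B}$ is invariant under invertible affine maps of the line.
- **(P2)** $\Delta^{\rm B}(w\nu)=w\Delta^{\rm B}(\nu)$, and $\nu\le\nu'$ implies $\Delta^{\rm B}(\nu)\le\Delta^{\rm B}(\nu')$.
- **(P3)** $\mathcal M_\nu(c)\le\nu(\mathbb R)c^2$, by taking $\eta(y)=y$.

### B. The Binary Threshold

Let $X\in\{0,1\}$ with $\Pr(X=1)=\epsilon$, and put $v=\epsilon(1-\epsilon)$. Appendix A shows that the MMSE of $X$ at noise level $c=s^{-1/2}$ is
$$F(s,v)=\mathrm E\left[\frac{v}{1+4v\sinh^2\!\big(s/4+\sqrt s\,Z/2\big)}\right].\tag{3}$$
The binary threshold is thus
$$\beta(\epsilon)=\max_{s>0}\ sF\big(s,\epsilon(1-\epsilon)\big).\tag{4}$$

By (3), $\beta$ is strictly increasing on $(0,1/2]$. Clipping the observation to $[0,1]$ gives $\beta(\epsilon)\le1/2$. Applying (P2) to $(P-p)\delta_0+p\delta_1$ shows that
$$P\beta(p/P)\ \text{ is nondecreasing in }P\in[2p,1].\tag{5}$$

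## III. Optimal Symbol Placement

### A. A Sharp Lower Bound on the MMSE

**Theorem 1.** Let $X$ have law $\nu$, with $\mathrm EX=0$, $\mathrm EX^2=v>0$, and $|X|\le a$. Let $\nu_*$ be the zero-mean law on $\{-v/a,\,a\}$, which satisfies the same conditions. Then
$$\mathcal M_\nu(c)\ge\mathcal M_{\nu_*}(c)\qquad\text{for every }c>0 .$$
In particular,
$$\Delta^{\rm B}(\nu)\ge\beta\Big(\frac{v}{v+a^2}\Big).\tag{6}$$

*Proof:* See Appendix A. ∎

The same two-point law is extremal in Bennett's inequality [16], where the objective is linear in the law. The MMSE is nonlinear, and we need a different argument. We follow the posterior variance as the signal-to-noise ratio (SNR) grows, as in stochastic localization [14], and compare it with the binary case in the manner of Hajek [15]. The key step is a bound on the third moment of every posterior (Lemma 1).

### B. The Exact Optimum

For $\boldsymbol p=(p_1,\dots,p_L)$ and $i<j$, define
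$$\Delta^{\rm opt}(\boldsymbol p)=\inf_{r_1<\dots<r_L}\Delta^{\rm B}(\mu),\qquad P_{i,j}=\sum_{\ell=i}^jp_\ell,\qquad \Gamma_{i,j}=P_{i,j}\,\beta\Big(\frac{\min\{p_i,p_j\}}{P_{i,j}}\Big).$$
The following algorithm repeatedly detaches the less probable of the two outermost symbols. Each symbol is detached at a much finer scale than the previous one.

**Algorithm 1** Symbol placement

**Input:** $p_1,\dots,p_L$ and $h\in(0,1/2]$

1. Set $i=1$ and $j=L$.
2. For $k=0,\dots,L-2$:
   - Set $\gamma_k=\Gamma_{i,j}$.
   - If $p_i\le p_j$, set $g_i=h^k$ and increase $i$ by one. Otherwise, set $g_{j-1}=h^k$ and decrease $j$ by one.

**Output:** $r_1=0$ and $r_{\ell+1}=r_\ell+g_\ell$ for $\ell=1,\dots,L-1$

**Theorem 2.** For every $L\ge2$ and every $\boldsymbol p$ with positive entries,
$$\Delta^{\rm opt}(\boldsymbol p)=\max_{i<j}\Gamma_{i,j}=\max_k\gamma_k.\tag{7}$$
The threshold of the constellation produced by Algorithm 1 tends to this value as $h\to0$.

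*Proof:* See Appendix B. ∎

Thus $\Delta>\max_{i<j}\Gamma_{i,j}$ is necessary for perfect reconstruction by Bayes optimal DAMP. It is the strongest necessary condition that depends only on the probabilities, and it can be computed from $L-1$ values of $\beta$.

### C. Examples

**Example 1 (Uniform distribution).** If $p_\ell=1/L$ for all $\ell$, then (5) and (7) give
$$\Delta^{\rm opt}=\beta(1/L).\tag{8}$$
So $L$ well-placed equiprobable symbols have the same limiting threshold as a binary vector of density $1/L$. This value strictly decreases with $L$, while the soft thresholding value $1-1/L$ increases. Theorem 3 below gives $\beta(1/L)\sim2\ln L/L$. The largest gain of Bayes optimal DAMP over soft thresholding DAMP is therefore a factor asymptotic to $L/(2\ln L)$ in this example.

**Example 2 (Sparse vector).** Let $K$ nonzero symbols have probability $\rho/K$ each, and let zero have probability $1-\rho\ge\rho/K$. Then $\min\{p_i,p_j\}=\rho/K$ for every pair, so $\Delta^{\rm opt}=\beta(\rho/K)$. In [1, Example 2], additional nonzero values raise the soft thresholding threshold. With Bayes optimal denoising and optimal placement, they lower the threshold.

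**Example 3 (Non-unimodal distribution).** For $\boldsymbol p=(0.4,0.2,0.4)$, the parameters in [1, Example 4] give the soft thresholding condition $\Delta>0.6$. Here
$$\Delta^{\rm opt}=\max\{\beta(0.4),\,0.6\,\beta(1/3)\}=\beta(0.4)<1/2 .$$

## IV. Limited Dynamic Range

### A. The Tradeoff

The *dynamic range* of a constellation is $(r_L-r_1)/d$, where $d=\min_\ell(r_{\ell+1}-r_\ell)$. It is at least $L-1$, with equality for equal spacing. Let $\Delta^{\rm opt}(L,R)$ be the infimum of $\Delta^{\rm B}$ over equiprobable $L$-point constellations with dynamic range at most $R$.

**Theorem 3.** As $L\to\infty$, uniformly in $R\in[L-1,\infty]$,
$$\Delta^{\rm opt}(L,R)=(1+o(1))\,\frac{2\ln L}{L\,(1-R^{-2/L})}.\tag{9}$$

*Proof:* See Appendix C for the lower bound and Appendix D for the constructions. ∎

Table I lists the regimes covered by (9).

TABLE I. Optimal thresholds for $L$ equiprobable symbols

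| Dynamic range $R$ | Asymptotic threshold | Construction |
|---|---|---|
| $L-1$ | $1$ | equal spacing |
| $L^a$, fixed $a>1$ | $1/a$ | cyclically shifted digit sets |
| $\ln L\ll\ln R\ll L$ | $\ln L/\ln R$ | geometric progression |
| $q^L$, fixed $q>1$ | $2\ln L/\{L(1-q^{-2})\}$ | geometric progression |
| unrestricted | $2\ln L/L$ | Algorithm 1 |

In the first three rows, the lower bound is an application of the I-MMSE relation [13]. That argument is not tight in the last two rows, where we use Theorem 1.

### B. Noisy Measurements

Center the constellation so that $\mathrm EX=0$, and put $\mathrm{SNR}=\mathrm EX^2/(\Delta\sigma_v^2)$. By the symbol error rate (SER) of DAMP we mean the limit superior, as $t\to\infty$, of the error probability of the nearest-symbol decision on $X+c_tZ$.

**Corollary 1.** Fix $\Delta\in(0,1)$ and $\theta>0$, and let $\mathrm{SNR}=L^\theta$.

1. If $\theta>2/\Delta$, there are equiprobable $L$-point constellations for which the SER of Bayes optimal DAMP tends to zero as $L\to\infty$.
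2. If $\theta<2/\Delta$, no such constellations give vanishing SER, whatever decoder is used.

*Proof:* Suppose that $\mu$ has dynamic range at most $R$ and that $\Delta>\Delta^{\rm B}(\mu)$. By (2),
$$\limsup_{t\to\infty} c_t^2\le\frac{\sigma_v^2}{1-\Delta^{\rm B}(\mu)/\Delta}.$$
An error requires $c_t|Z|\ge d/2$, and $\mathrm EX^2\le R^2d^2/4$. Hence
$$\mathrm{SER}\le\exp\Big\{-\frac{(\Delta-\Delta^{\rm B}(\mu))\,\mathrm{SNR}}{2R^2}\Big\}.$$
Part 1 follows from Theorem 3 with $R=L^a$ and $1/\Delta<a<\theta/2$.

For part 2, Fano's inequality and the Gaussian entropy bound give, for any decoder,
$$(1-\mathrm{SER})\ln L-\ln2\le\frac1NI(\boldsymbol b;\boldsymbol y\mid\boldsymbol A)\le\frac\Delta2\ln(1+L^\theta).$$
Thus $\liminf\mathrm{SER}\ge1-\theta\Delta/2>0$. ∎

At every fixed $\Delta<1$, symbol placement alone therefore gives DAMP the information-theoretically optimal SNR exponent. The soft thresholding condition of [1] instead limits the alphabet to $L<1/(1-\Delta)$, even without noise.

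## V. Conclusion

For real symbols with arbitrary probabilities, we have found the exact infimum of the state evolution threshold of Bayes optimal DAMP over all placements. It is the largest of $L-1$ weighted binary thresholds. For large equiprobable alphabets, we have also found how the optimum depends on the dynamic range.

These results do not say how large $N$ must be for a given constellation. Finite-size performance and a complex-valued version of Theorem 1 remain open.

## Appendix A: Proof of Theorem 1

### A. The Binary MMSE

For the binary variable of Section II-B, let $f_0$ and $f_1$ be the densities of $\sqrt sX+Z$ given $X=0$ and $X=1$. The MMSE equals
$$\int\frac{vf_0f_1}{\epsilon f_1+(1-\epsilon)f_0}.$$
By reflection, it is unchanged when $\epsilon$ is replaced by $1-\epsilon$. The two denominators have sum $f_0+f_1$ and product $f_0f_1+v(f_1-f_0)^2$. Averaging the two expressions gives
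$$\int\frac{f_0+f_1}2\cdot\frac v{1+4v\sinh^2(\xi/2)},\qquad\xi=\ln\frac{f_1}{f_0}.$$
Both $\xi$ under $f_1$ and $-\xi$ under $f_0$ are distributed as $s/2+\sqrt sZ$. This proves (3).

The integrand of (3) is concave in $v$, so
$$F_{vv}\le0.\tag{10}$$
Its derivatives in $(v,\xi)$ grow at most exponentially in $|\xi|$. Differentiation under the expectation and Gaussian integration by parts then show that $F$ is smooth on $[0,\infty)\times[0,1/4]$.

### B. The Third Posterior Moment

Let $X$ be as in Theorem 1, and rescale it so that $a+v/a=1$. Then $\nu_*$ has unit gap and variance $v$. We must prove that $\mathcal M_\nu(s^{-1/2})\ge F(s,v)$.

Put $Y_t=tX+\sqrt tZ$. The posterior law given $Y_t=y$ is
$$\mathrm d\nu_{t,y}(x)\propto e^{yx-tx^2/2}\,\mathrm d\nu(x).$$
Denote its mean, variance, and third central moment by $m(t,y)$, $V(t,y)>0$, and $\kappa(t,y)$.

**Lemma 1.** For all $t\ge0$ and $y\in\mathbb R$, we have $\kappa^2\le V^2(1-4V)$. In particular, $V\le1/4$.

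*Proof:* The polynomial
$$\psi(x)=(x-m)^2-\frac\kappa V(x-m)-V$$
is orthogonal to every affine function under $\nu_{t,y}$. Its roots $u<u'$ satisfy
$$(u'-u)^2=\kappa^2/V^2+4V.\tag{11}$$

Orthogonality gives $\int(x-u)^2(x-u')\,\mathrm d\nu_{t,y}=0$. If $u'>a$, this integral would be negative, because $\nu_{t,y}$ is not a point mass. Thus $u'\le a$, and in the same way $u\ge-a$.

The density $w=\mathrm d\nu/\mathrm d\nu_{t,y}$ is a positive multiple of $e^{tx^2/2-yx}$, which is convex on $\mathbb R$. Let $\bar w$ be the affine function that agrees with $w$ at $u$ and $u'$. Both $\psi$ and $w-\bar w$ are nonpositive on $[u,u']$ and nonnegative elsewhere. Since $\mathrm EX=0$,
$$v+uu'=\int\psi\,\mathrm d\nu=\int\psi\,(w-\bar w)\,\mathrm d\nu_{t,y}\ge0 .$$
Expanding $(a-u')(a+u)\ge0$ now gives
$$u'-u\le a-\frac{uu'}a\le a+\frac va=1 .$$
The claim follows from (11). ∎

### C. Comparison

Let $g(t,y)$ be smooth with bounded derivatives. Gaussian integration by parts and $\mathrm E[X\mid Y_t]=m(t,Y_t)$ give
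$$\frac{\mathrm d}{\mathrm dt}\mathrm E\,g(t,Y_t)=\mathrm E\,(\mathcal Lg)(t,Y_t),\qquad\mathcal L=\partial_t+m\,\partial_y+\tfrac12\partial_y^2 .$$

The function $J(t,y)=\ln\mathrm Ee^{yX-tX^2/2}$ satisfies $J_y=m$, $J_{yy}=V$, $J_{yyy}=\kappa$, and
$$J_t+\tfrac12J_{yy}+\tfrac12J_y^2=0 .$$
Differentiating this identity twice in $y$ yields $\mathcal LV=-V^2$.

Fix $s>0$ and define
$$H(t)=\mathrm E\,F\big(s-t,V(t,Y_t)\big),\qquad0\le t\le s .$$
Then $H(0)=F(s,v)$. Since $F(0,V)=V$, we also have $H(s)=\mathcal M_\nu(s^{-1/2})$. The derivatives of $V$ are bounded because $X$ is bounded, and the chain rule gives
$$H'(t)=\mathrm E\big[-F_s-V^2F_v+\tfrac12\kappa^2F_{vv}\big].\tag{12}$$
Here the derivatives of $F$ are evaluated at $(s-t,V(t,Y_t))$.

The same calculation applies to any two-point prior with unit gap and variance $v_0\in(0,1/4]$. For such a prior, $H$ is constant. Indeed, an observation at SNR $s$ is equivalent to two independent observations at SNRs $t$ and $s-t$, and the posterior after the first is again a two-point law with unit gap. The squared third central moment of this prior is $v_0^2(1-4v_0)$. Letting $t\downarrow0$ in (12), we obtain
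$$F_s=-v_0^2F_v+\tfrac12v_0^2(1-4v_0)F_{vv}\qquad\text{at every }(s,v_0).\tag{13}$$

Return to the prior $\nu$ and substitute (13) into (12). By Lemma 1 and (10),
$$H'(t)=\tfrac12\mathrm E\big[\{\kappa^2-V^2(1-4V)\}F_{vv}\big]\ge0 .$$
Hence $H(s)\ge H(0)$, as required. Finally, $\nu_*$ has mass $v/(v+a^2)$ at $a$, which gives (6). ∎

## Appendix B: Proof of Theorem 2

### A. Lower Bound

Fix a placement and a pair $i<j$. Let $\nu$ be the centered law of $X$ conditioned on $r_i\le X\le r_j$. Let $v$ be its variance and $a$ its largest absolute value.

The value $a$ is attained at one of the two end symbols, whose mass under $\nu$ is at least $\min\{p_i,p_j\}/P_{i,j}$. Cantelli's inequality and $v\le a^2$ give
$$\frac{\min\{p_i,p_j\}}{P_{i,j}}\le\frac v{v+a^2}\le\frac12 .$$
By (P1), (P2), (6), and the monotonicity of $\beta$,
$$\Delta^{\rm B}(\mu)\ge P_{i,j}\Delta^{\rm B}(\nu)\ge\Gamma_{i,j}.$$
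Thus $\Delta^{\rm opt}(\boldsymbol p)\ge\max_{i<j}\Gamma_{i,j}\ge\max_k\gamma_k$.

### B. Separation of Scales

**Lemma 2.** Let $\nu_0=\sum_{j=1}^Kw_j\delta_{a_j}$ have $K\ge2$ distinct atoms and mass at most one. For $j=1,\dots,K$, let $\nu_j$ have mass $w_j$ and support in $[a_j-h,a_j+h]$. Then $\nu=\sum_{j\ge1}\nu_j$ satisfies
$$\Delta^{\rm B}(\nu)\le\max\Big\{\Delta^{\rm B}(\nu_0),\ \sup_{c>0}\sum_{j=1}^K\frac{\mathcal M_{\nu_j}(c)}{c^2}\Big\}+\omega(h),$$
where the function $\omega$ depends only on $\nu_0$, and $\omega(h)\to0$ as $h\to0$.

*Proof:* Let $W$ and $d$ be the diameter and the minimum gap of $\{a_j\}$. We may assume $h\le d/4$.

For $c\ge h^{1/4}$, use the posterior mean of $\nu_0$ as the estimator. Its derivative is the posterior variance divided by $c^2$, so it is at most $W^2/c^2$. Moving the input by at most $h$ therefore changes the estimation error by at most $h(1+W^2/c^2)$. Minkowski's inequality gives
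$$\sqrt{\mathcal M_\nu(c)}/c\le\sqrt{\Delta^{\rm B}(\nu_0)}+h^{3/4}+W^2h^{1/4}.$$

For $c<h^{1/4}$, find the nearest $a_j$ and then use the posterior mean of $\nu_j$. A wrong choice of $j$ requires $c|Z|\ge d/4$, and the error is always at most $2W$. Hence
$$\frac{\mathcal M_\nu(c)}{c^2}\le\sum_{j=1}^K\frac{\mathcal M_{\nu_j}(c)}{c^2}+\frac{4W^2}{c^2}e^{-d^2/(32c^2)}.$$
As $h\to0$, the last term tends to zero uniformly in $c<h^{1/4}$. ∎

### C. Upper Bound

Let $\mu_k$ be the restriction of the output law of Algorithm 1 to the symbols that remain after $k$ steps. Rescale it by $h^{-k}$. For $k\le L-2$, it consists of the next symbol to be detached and a cluster. The nearest point of the cluster is at distance one from that symbol, and the diameter of the cluster is at most $h+h^2+\dots\le2h$.

Collapsing the cluster to its nearest point gives a two-point measure that is independent of $h$ up to translation. Its threshold is $\gamma_k$. A single atom has zero MMSE, so Lemma 2 and (P1) give
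$$\Delta^{\rm B}(\mu_k)\le\max\{\gamma_k,\Delta^{\rm B}(\mu_{k+1})\}+o(1)\qquad(h\to0).$$
Since $\Delta^{\rm B}(\mu_{L-1})=0$, we conclude that $\Delta^{\rm B}(\mu_0)\le\max_k\gamma_k+o(1)$. ∎

## Appendix C: Lower Bound in Theorem 3

Let $\mu$ be uniform on $L$ points with minimum gap one and diameter at most $R$. Put $G=1/(1-R^{-2/L})$. We show that
$$\Delta^{\rm B}(\mu)\ge(2-o(1))\,\frac{G\ln L}{L},$$
where $o(1)$ depends only on $L$.

### A. The Case $G>\ln L$

The I-MMSE relation [13] states that
$$I(X;X+Z)=\frac12\int_0^1\mathcal M_\mu(s^{-1/2})\,\mathrm ds .$$
Bound the integrand by $R^2/4$ for $s\le R^{-2}$, and by $\Delta^{\rm B}(\mu)/s$ otherwise. This gives
$$I(X;X+Z)\le\tfrac18+\Delta^{\rm B}(\mu)\ln R .$$

The points are at least one apart, so the density of $X+Z$ is at most $(1+2/\sqrt{2\pi})/L\le2/L$. Therefore
$$I(X;X+Z)\ge\ln(L/2)-\tfrac12\ln(2\pi e).$$
Combining the two bounds, we get $\Delta^{\rm B}(\mu)\ge(\ln L-3)/\ln R$. In the present case,
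$$\frac2L\ln R=-\ln(1-1/G)=\frac{1+o(1)}G,$$
and the claim follows.

### B. The Case $G\le\ln L$

We use an estimate that is classical in sparse estimation [17]:
$$\beta(\epsilon)\ge(2-o(1))\,\epsilon\ln(1/\epsilon)\qquad(\epsilon\to0).\tag{14}$$
To verify it, fix $\zeta\in(0,1)$. Take unit noise and the prior $(1-\epsilon)\delta_0+\epsilon\delta_a$ with $a^2=2\zeta\ln(1/\epsilon)$. Given $X=a$, the posterior odds of $a$ are $\frac\epsilon{1-\epsilon}e^{a^2/2+aZ}$, which tend to zero in probability. The MMSE is thus at least $(1-o(1))\epsilon a^2$. Letting $\zeta\uparrow1$ proves (14).

Let $S_L$ be the whole constellation. Obtain $S_{n-1}$ from $S_n$ by deleting a point farthest from the mean $m_n$ of $S_n$, and let $\rho_n$ be its distance from $m_n$. For $n\ge2$, put
$$T_n=\sum_{x\in S_n}(x-m_n)^2,\qquad k_n=T_n/\rho_n^2\le n .$$
The centered uniform law on $S_n$ has variance $T_n/n$ and peak $\rho_n$. By (P2) and (6),
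$$\Delta^{\rm B}(\mu)\ge\frac nL\,\beta\Big(\frac{k_n}{n+k_n}\Big).\tag{15}$$
The mean minimizes the sum of squared deviations, so we also have
$$T_{n-1}\le T_n-\rho_n^2=(1-1/k_n)\,T_n.\tag{16}$$

Set $n_0=\lceil L/\ln L\rceil$. The gap condition gives $T_{n_0}\ge n_0(n_0^2-1)/12$, while $T_L\le LR^2/4$. Hence $T_{n_0}/T_L\ge R^{-2}$ for large $L$. Multiplying (16) over $n_0<n\le L$, we find an $n$ in this range with
$$k_n\ge k:=\frac1{1-R^{-2/(L-n_0)}}.$$

For $x\in[0,1]$ and $\alpha\ge1$, we have $1-x\le1-x^\alpha\le\alpha(1-x)$. It follows that $(1-n_0/L)G\le k\le G$. In particular, $1\le k\le\ln L$ and $L/\ln L\le n\le L$. Now (14), (15), and the monotonicity of $\beta$ give
$$\Delta^{\rm B}(\mu)\ge\frac nL\,\beta\Big(\frac k{n+k}\Big)\ge(2-o(1))\frac{G\ln L}L .\qquad∎$$

## Appendix D: Upper Bound in Theorem 3

### A. Geometric Constellations

**Lemma 3.** There is an absolute constant $C$ such that, for all $L\ge2$ and $q>1$, the uniform law $\mu$ on $\{q,q^2,\dots,q^L\}$ satisfies
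$$\Delta^{\rm B}(\mu)\le\frac{2\ln L+C\sqrt{\ln L}}{L(1-q^{-2})}.$$

*Proof:* Put $Q=1/(1-q^{-2})$. If $Q>L/e$, the claim follows from (P3), so assume $Q\le L/e$.

Fix a noise level and rescale it to one. The symbols still form a positive geometric progression $S$ with ratio $q$, and it has three properties.

- (i) The sum of $x^2$ over $x\in S$ with $x\le u$ is at most $Qu^2$.
- (ii) For $0<u\le u'$, the interval $[u,u']$ contains at most $1+2Q\ln(u'/u)$ points of $S$. This uses $1-q^{-2}\le2\ln q$.
- (iii) Every other point of $S$ is at distance at least $x(1-1/q)\ge x/(2Q)$ from $x\in S$.

Put $\lambda=\sqrt{2\ln(L/Q)}\ge\sqrt2$ and $\Lambda=5Q\sqrt{2\ln L}$. Consider the estimator
$$\eta(y)=\begin{cases}0&(y<\lambda)\\ y&(\lambda\le y<\Lambda)\\ \text{a nearest point of }S&(y\ge\Lambda).\end{cases}$$
We bound the contribution of each branch to $\sum_{x\in S}\mathrm E[\{\eta(x+Z)-x\}^2]$.

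*First branch.* By (i), the contribution is
$$\mathrm E\sum_{x<\lambda-Z}x^2\le Q(\lambda^2+1)=2Q\ln(L/Q)+Q .$$

*Second branch.* The error here equals $Z$. The points $x\le1/\lambda$ contribute at most
$$L\,\mathrm E[Z^2;Z\ge\lambda-1/\lambda]\le e(1+\lambda)Q .$$
Any other point reaches this branch only if $1/\lambda<x<\Lambda+|Z|$. By (ii) and $\lambda\Lambda\le10Q\ln L$, these points contribute at most
$$\mathrm E\big[Z^2\{1+2Q\ln(\lambda(\Lambda+|Z|))\}\big]\le2Q\ln(10Q\ln L)+O(Q).$$

*Third branch.* The error is at most $2|Z|$. By (iii), it vanishes unless $x\le4Q|Z|$. In that case $\Lambda\le x+Z\le5Q|Z|$, so $|Z|\ge\sqrt{2\ln L}$. The contribution is at most
$$4L\,\mathrm E\big[Z^2;|Z|\ge\sqrt{2\ln L}\big]=O(\sqrt{\ln L}).$$

The three contributions total at most $Q\{2\ln L+O(\sqrt{\ln L})\}$. Dividing by $L$ proves the lemma. ∎

To prove the uniform upper bound in (9), it suffices to consider sequences $(L,R)$ along which $\ln R/\ln L\to a\in[1,\infty]$. Every sequence with $L\to\infty$ has such a subsequence.

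Suppose first that $a=\infty$. For finite $R$, take $q=(R/L)^{1/L}$. The dynamic range of the geometric constellation is
$$\sum_{j=0}^{L-2}q^j\le Lq^L=R .$$
Moreover, $\ln q=(1-o(1))\ln R/L$. The concavity of $1-e^{-x}$ then gives
$$1-q^{-2}\ge(1-o(1))(1-R^{-2/L}),$$
and Lemma 3 proves the bound. For $R=\infty$, let $q\to\infty$ in Lemma 3.

### B. Cyclically Shifted Digit Sets

If $a<\infty$, the right side of (9) tends to $1/a$. For $a=1$, equal spacing and (P3) suffice. Let $a>1$, fix a large integer $K$, and put
$$m=\lfloor K/a\rfloor+1\le K,\qquad B=\lceil L^{1/m}\rceil .$$

For $k=0,\dots,K-1$, let $\mathcal J_k\subseteq\{0,\dots,K-1\}$ consist of $k,\dots,k+m-1$ reduced modulo $K$. There are $B^m\ge L$ integers in $[0,B^K)$ whose base-$B$ digits vanish outside the positions $\mathcal J_k$. Choose $\lceil L/K\rceil$ of them, and let $\nu_k$ be the uniform measure of mass $1/K$ on the chosen points.

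Given $c>0$, let $j$ be the integer with $B^{j-1/2}\le c<B^{j+1/2}$. At most $m+1$ of the sets $\mathcal J_k$ meet $\{j-1,j\}$. For these $k$ we use (P3).

For every other $k$, each point of $\nu_k$ lies within $B^{j-1}\le cB^{-1/2}$ of a multiple of $B^{j+1}$. Round the observation to the nearest such multiple. This returns the correct multiple when $|Z|<\sqrt B/4$, and the error never exceeds $B^{j-1}+2c|Z|$. The error divided by $c$ is therefore at most
$$B^{-1/2}+2|Z|\,\mathbf 1\{|Z|\ge\sqrt B/4\},$$
whose mean square is $O(1/B)$. Consequently,
$$\sup_{c>0}\sum_k\frac{\mathcal M_{\nu_k}(c)}{c^2}\le\frac{m+1}K+O(1/B).\tag{17}$$

Take the uniform law on $\{2,4,\dots,2^K\}$ as an outer constellation. By Lemma 3, its threshold is $O(\ln K/K)$. Fix $h\le1/2$, depending only on $K$, such that $\omega(h)\le1/K$ in Lemma 2. Scale each $\nu_k$ by $hB^{-K}$ and translate it by $2^{k+1}$.

The union is an equiprobable constellation with $L'=K\lceil L/K\rceil$ points. Its dynamic range is at most
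$$2^KB^K/h=L^{K/m+o(1)},$$
which is below $R$ for large $L$ because $K/m<a$. Deleting $L'-L$ points cannot increase the dynamic range. By (P2), it multiplies the threshold by at most $L'/L$, which tends to one.

Lemma 2 and (17) now give
$$\limsup\Delta^{\rm opt}(L,R)\le\max\Big\{O\Big(\frac{\ln K}K\Big),\ \frac{m+1}K\Big\}+\frac1K .$$
The right side tends to $1/a$ as $K\to\infty$, which completes the proof. ∎
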